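\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\esg}{\epsilon_{\rm sg}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}

\title{A Logarithmic Limit on Compositional Stability Analysis with Bounded Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

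\begin{document}

\maketitle

\begin{abstract}
Compositional analysis redraws a network as a hierarchy of interconnections and passes bounds up the hierarchy, treating the copies of a block as independent. We determine its power, up to a logarithmic factor, for networks of $N$ norm-bounded $n\times n$ blocks with scalar wiring in which every block lies between the input and the output. Suppose that each subsystem has at most $w$ input and $w$ output signals, that $n\geq 3w$, and that the redrawing is valid for blocks of every size. Then the certified margin is at most $2+12(w+1)^2\ln N$ times the classical network small-gain margin. This holds for all bounds, all sound composition rules, and redrawings of any size. Composition of norms attains the small-gain margin, and composition of phases gains a factor of order $\log N$ on a tree of feedback loops, so the order is sharp for fixed $w$. As a consequence, there are lossless networks that tolerate every phase bound below $\pi/2$, although no such analysis of fixed width certifies more than $O(N^{-1/2}\log N)$.
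\end{abstract}

\section{Introduction}

The \emph{compositional} stability analysis of Ponomarev~\cite{pon} views a MIMO LTI system as a hierarchy of series, parallel, and feedback interconnections, and carries gain and phase bounds from each level to the next. Related rules exist for the segmental phase~\cite{cyclic} and for scaled relative graphs~\cite{ryu}. A rotated version of the latter has been applied to cactus networks~\cite{cactus}.

\subsection{How Far Can Compositional Analysis Go?}

There are two ways to make such an analysis less conservative, and both are suggested in~\cite{pon}. The first is to carry richer bounds. One may go from the norm to the numerical range, then to the Davis--Wielandt shell~\cite{phantom}, and further. The second is to redraw the block diagram by loop shifting, scaling, and node splitting. An example in~\cite{pon} shows that redrawing helps even for a single loop. Moreover, enough node splitting turns any network into a hierarchy. One may therefore hope that the two devices together can certify every robustly stable network.

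A natural baseline is the network small-gain theorem~\cite{vid,drw}. Let $N$ blocks of norm at most $\epsilon$ be coupled through a matrix $M$, and let $\abs{M}$ be the matrix of the moduli of its entries. The theorem requires
\begin{equation}\label{eq:sg}
\epsilon<\esg:=1/\rho(\abs{M}).
\end{equation}
It ignores all phases in $M$ and can be conservative by a factor of order $\sqrt N$. We ask how much of this loss compositional analysis can recover.

\subsection{Related Limits}

Exactness results are known for particular topologies, such as the cyclic loops in~\cite{cactus}. Peng and Liu~\cite{peng} study the best conclusion that a sound distributed method can draw from a given amount of information. In our problem the network is completely known, and only the form of the argument is restricted. We are not aware of an earlier bound that holds uniformly over all redrawings.

The closest analytic results are of Bohr type: they compare a bounded power series with the sum of the moduli of its terms. Knese~\cite[Theorem~1.1]{knese} obtains the radius $1/(\sqrt N+2)$ for functions of $N$ variables with a contractive realization, and shows that the exponent $1/2$ cannot be improved. The last step of our proof is the same summation, with a logarithm in place of $\sqrt N$. Logarithmic bounds on a matrix of moduli are also known for electrical flows~\cite{srs,gns}. There the logarithm counts the vertices of the graph. A bound of that kind would not suffice here, because a redrawing may be arbitrarily large.

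\subsection{Proposed Approach}

We identify a bound with the set of matrices that satisfy it, and we allow arbitrary sets. We also allow arbitrary interconnections, provided that each subsystem has at most $w$ input and $w$ output signals. Series, parallel, and feedback interconnections have $w=1$. Let $\epsilon_w$ be the best margin that can be certified in this way on any redrawing.

Assume that the wiring is scalar, every block lies between the input and the output, the blocks have size $n\geq3w$, and redrawings are valid for blocks of every size. Our main result (Theorem~\ref{th:main}) is
\begin{equation}\label{eq:intro}
\esg\leq\epsilon_w\leq\bigl(2+12(w+1)^2\ln N\bigr)\,\esg .
\end{equation}
The theorem contains a matching statement for gain bounds. The upper bound is proved in three steps.
\begin{enumerate}
\item A certificate yields a contractive realization whose off-diagonal blocks along a tree have rank at most $w$ (Theorem~\ref{th:contraction}).
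\item Color each index of this realization by the block that it copies. Multiplying the entries by phases that depend only on the colors increases the norm by at most the factor in~\eqref{eq:intro} (Theorem~\ref{th:color}). This is the main technical step. It rests on a matrix entropy that decreases down the tree.
\item Suitable test blocks produce exactly such phases, and they turn $M$ into $\abs{M}$.
\end{enumerate}

\subsection{Some Comments}

Inequality~\eqref{eq:intro} measures the value of phase information. Composition of norms attains exactly $\esg$. Composition of phase sectors gains a factor of at least $\frac14\log_2(2N)$ on a tree of feedback loops. Hence, for fixed $w$, phase sectors already achieve the largest order of improvement that any bound can achieve.

On other networks the conservatism is at least of order $\sqrt N/\log N$. This happens for almost all sign matrices $M$. It also happens for a lossless network whose stability follows from a one-line passivity argument.

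The constant in~\eqref{eq:intro} is not optimized, so these separations concern large $N$. We do not determine the sharp dependence on $w$. Some assumption on the redrawings is necessary: the result is false if they may use commutativity of the blocks (Section~\ref{se:commuting}).

\subsection{Structure of the Paper}

Sections~\ref{se:notation} and~\ref{se:problem} fix the notation and define compositional certificates. Section~\ref{se:prelim} settles the case of norm bounds. Section~\ref{se:main} contains the main results. Section~\ref{se:discussion} discusses their tightness and extends them to matrix-valued wiring and to derivations by quadratic constraints. Section~\ref{se:examples} gives three examples. The longer proofs are in the appendices.

\section{Notation}\label{se:notation}

\subsection{Standard Notation}

\begin{itemize}
\item $\norm{\cdot}$ is the Euclidean or the spectral norm;
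\item $\rho(\cdot)$ is the spectral radius;
\item $\abs{\cdot}$ acts entrywise on vectors and matrices;
\item $\Pi_\cX$ is the orthogonal projection onto a subspace $\cX$, and $\ominus$ denotes the orthogonal complement within a subspace;
\item the \emph{compression} of $A$ to $\cX$ is the operator $\Pi_\cX A$ on $\cX$;
\item for $0\leq\alpha<\pi/2$, $\cS_\alpha$ is the set of square matrices whose numerical range lies in $\{z\neq0\colon\abs{\arg z}\leq\alpha\}$.
\end{itemize}
The set $\cS_\alpha$ is closed under addition, positive scaling, and inversion. It contains $I+\Delta$ whenever $\norm\Delta\leq\sin\alpha$.

\subsection{Tree-Related Notation}

Fix a finite index set. For a subset $Q$, we write $Q^c$ for its complement and $\C^Q$ for the space of vectors supported on $Q$. The submatrix of $\Gamma$ with rows $R$ and columns $Q$ is $\Gamma[R,Q]$.

A \emph{cluster tree} is a rooted tree of nonempty subsets. Its root is the whole index set, and each inner node $Q$ is the disjoint union of two children $Q'$ and $Q''$. The tree need not be balanced. A square matrix $\Gamma$ has \emph{width at most $w$} if
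\begin{equation}
\rank\Gamma[Q^c,Q]\leq w,\qquad\rank\Gamma[Q,Q^c]\leq w
\end{equation}
for all nodes $Q$ of some cluster tree with singleton leaves. Such matrices are also called hierarchically semiseparable~\cite{hss}.

A \emph{coloring} assigns to each index one of the colors $1,\dots,N$. The coordinate projection onto the indices of color $k$ is $E_k$.

\section{Problem Statement}\label{se:problem}

A \emph{signal} is a vector in $\C^n$. A \emph{block} is an uncertain matrix $\Delta_k\in\C^{n\times n}$. A system of equations is \emph{well-posed} if it has a unique solution for every input.

\begin{definition}[Network]\label{de:network}
A network of $N$ blocks is a matrix
\begin{equation}
P=\begin{bmatrix}d&c^T\\ b&M\end{bmatrix}\in\C^{(N+1)\times(N+1)},
\end{equation}
indexed by $0,\dots,N$, together with the equations
\begin{equation}
v=du+\sum_l c_ly_l,\qquad x_k=b_ku+\sum_l M_{kl}y_l,
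\end{equation}
and $y_k=\Delta_kx_k$. Its input is $u$ and its output is $v$.
\end{definition}

For small blocks, the transfer matrix from $u$ to $v$ is
\begin{multline}\label{eq:series}
F(\Delta)=dI+\sum_{m\geq1}\sum_{k_1,\dots,k_m}
c_{k_m}M_{k_mk_{m-1}}\cdots M_{k_2k_1}b_{k_1}\\
\times\Delta_{k_m}\cdots\Delta_{k_1}.
\end{multline}
The network is called \emph{trim} if every index $k=1,\dots,N$ occurs in a term of~\eqref{eq:series} with a nonzero coefficient. In other words, each block can be reached from the input and can reach the output. This excludes loops that are invisible in $F$.

\begin{remark}[Frequency-wise formulation]
Consider a nominally stable diagram with subsystems $a_k(s)I+\Delta_k(s)$ and scalar wiring. At each frequency it defines a network, and unequal uncertainty radii can be absorbed into $P$. Well-posedness for all $\norm{\Delta_k}\leq\epsilon$ at all frequencies implies internal stability for all stable perturbations of that size~\cite[Ch.~11]{zdg}. Compositional tests work one frequency at a time, so we fix the frequency. Our upper bounds thus allow a different redrawing at each frequency.
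\end{remark}

\begin{definition}[Hierarchy]\label{de:hierarchy}
A hierarchy of width $w\geq1$ is a finite rooted binary tree of subsystems. Each node $Q$ has an input tuple $u_Q$ and an output tuple $v_Q$ of at most $w$ signals each. The root has one input and one output.
\begin{itemize}
\item A leaf is either a \emph{copy} of a block, $v_Q=\Delta_ku_Q$ with single signals $u_Q$ and $v_Q$, or a constant, $v_Q=W_Qu_Q$.
\item An inner node with children $Q'$ and $Q''$ imposes
\begin{equation}\label{eq:wiring}
(v_Q,u_{Q'},u_{Q''})=W_Q\,(u_Q,v_{Q'},v_{Q''}).
\end{equation}
\end{itemize}
Each $W_Q$ is a complex matrix that forms scalar linear combinations of signals. A block may have any number of copies.
\end{definition}

A hierarchy built from the operations $B'B''$, $B'+B''$, and $(I+B'B'')^{-1}B'$ has width $1$. Following~\cite{pon}, we call it \emph{decomposable}.

\begin{definition}[Redrawing]\label{de:redrawing}
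A hierarchy is a redrawing of a network if it is well-posed at $\Delta=0$ and has the transfer matrix $F(\Delta)$ for all sufficiently small blocks of size $N+1$.
\end{definition}

The rules of block diagram algebra hold for blocks of every size, so they preserve the transfer matrix in this sense. If $n>N$, so does every identity that holds for $n\times n$ blocks, as one sees by padding the blocks with zeros.

\begin{definition}[Certificate]\label{de:certificate}
A certificate at level $\epsilon>0$ assigns a set of transfer matrices $\cB_Q$ to each node of a hierarchy so that:
\begin{itemize}
\item at a constant leaf, $\cB_Q$ contains that constant, and at a copy it contains every $\Delta\in\C^{n\times n}$ with $\norm\Delta\leq\epsilon$;
\item at an inner node, the interconnection of any $B'\in\cB_{Q'}$ with any $B''\in\cB_{Q''}$ is well-posed and belongs to $\cB_Q$.
\end{itemize}
The certificate has \emph{gain} $\gamma$ if all matrices in the set of the root have norm at most $\gamma$.
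\end{definition}

A successful run of the algorithm of~\cite{pon} gives a certificate: let $\cB_Q$ be the set of matrices that obey the bounds computed at $Q$. The same is true of any sound rules that see only the bounds of the children. The sets need not be convex, unitarily invariant, or computable. A rule that treats several series or parallel factors at once is covered by inserting intermediate nodes with the sets of all attained values.

\begin{problem}\label{problem}
Given a trim network, estimate the supremum $\epsilon_w$ of the levels at which some redrawing of width $w$ has a certificate.
\end{problem}

\section{Preliminaries}\label{se:prelim}

\subsection{The Comparison Series and the Test Blocks}

Define $\hat\gamma_0=\abs d$ and
\begin{equation}
\hat\gamma_m=\abs c^T\abs M^{m-1}\abs b\ \ (m\geq1),\qquad
\hat\gamma(t)=\sum_{m\geq0}\hat\gamma_mt^m .
\end{equation}
The value $\hat\gamma(\epsilon)$ is the gain bound of the network small-gain theorem. For a trim network, the vectors $\sum_{i<N}\abs M^i\abs b$ and $\sum_{i<N}\abs c^T\abs M^i$ have positive entries. Hence the radius of convergence of $\hat\gamma$ is $\esg$.

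The comparison series is itself a value of the transfer matrix. Choose unimodular numbers $s_{kl}$ with $s_{kl}P_{kl}=\abs{P_{kl}}$ for $0\leq k,l\leq N$. Let $s_k^T$ be the $k$th row of $[s_{kl}]$ and let $e_0,\dots,e_N$ be the standard basis of $\C^{N+1}$. The \emph{test blocks} $T_k=e_ks_k^T$ satisfy
\begin{equation}\label{eq:word}
s_0^TT_{k_m}\cdots T_{k_1}e_0=s_{0k_m}s_{k_mk_{m-1}}\cdots s_{k_10}.
\end{equation}
By~\eqref{eq:series}, for small $t$,
\begin{equation}\label{eq:test}
s_0^TF(tT_1,\dots,tT_N)\,e_0=\hat\gamma(t).
\end{equation}

\subsection{Composition of Norms}

\emph{Norm composition}~\cite{pon} starts from the bound $\epsilon$ at each copy and the modulus at each constant. From bounds $\gamma'$ and $\gamma''$ it forms $\gamma'\gamma''$ in series, $\gamma'+\gamma''$ in parallel, and $\gamma'/(1-\gamma'\gamma'')$ in feedback. It \emph{succeeds} if $\gamma'\gamma''<1$ in every loop, and then it gives a certificate for every $n$.

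\begin{proposition}\label{pr:norms}
Every trim network has a decomposable redrawing on which norm composition succeeds for all $\epsilon<\esg$ and returns $\hat\gamma(\epsilon)$. Conversely, if norm composition succeeds on a decomposable redrawing and returns $\gamma$, then $\epsilon<\esg$ and $\hat\gamma(\epsilon)\leq\gamma$.
\end{proposition}

\begin{IEEEproof}
We use the classical node elimination~\cite{my}. Put $F^0_{kl}=P_{kl}I$ and close the loops one at a time:
\begin{equation}\label{eq:elimination}
F^i_{kl}=F^{i-1}_{kl}+F^{i-1}_{ki}\bigl(I-\Delta_iF^{i-1}_{ii}\bigr)^{-1}\Delta_iF^{i-1}_{il}.
\end{equation}
Then $F^N_{00}=F$, and unfolding~\eqref{eq:elimination} gives a decomposable redrawing. Its norm bounds obey~\eqref{eq:elimination} for the scalar network $\abs P$ with $\Delta_i=\epsilon$. The denominators are ratios of consecutive leading principal minors of $I-\epsilon\abs M$, so they are positive for $\epsilon<\esg$. The final bound is $\hat\gamma(\epsilon)$.

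For the converse, note that the three rules are also valid in the operator norm induced by $\ell_1$. In that norm each $T_k$ has norm $1$. Evaluate the redrawing at $\Delta_k=tT_k$ and multiply by $s_0^T$ and $e_0$. The result is analytic near the disk $\abs t\leq\epsilon$ and is bounded by $\gamma$ on it. By~\eqref{eq:test}, its Taylor series is $\hat\gamma$.
\end{IEEEproof}

\subsection{Off-Diagonal Ranks}

We need a case of the nullity theorem~\cite{fm}.

\begin{lemma}\label{le:rank}
If $A$ is invertible, then $A[Q^c,Q]$ and $A^{-1}[Q^c,Q]$ have the same rank for every $Q$.
\end{lemma}

\begin{IEEEproof}
The matrix $A$ maps $\{x\in\C^Q\colon Ax\in\C^Q\}$ bijectively onto $\{y\in\C^Q\colon A^{-1}y\in\C^Q\}$. These are the kernels of the two submatrices.
\end{IEEEproof}

\section{Main Results}\label{se:main}

Throughout the rest of the paper,
\begin{equation}
\kappa=\kappa(w,N)=2+12(w+1)^2\ln N.
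\end{equation}

\subsection{The Logarithmic Limit}

\begin{theorem}\label{th:main}
Consider a trim network of $N$ blocks of size $n\geq3w$. If a redrawing of width $w$ has a certificate at level $\epsilon$, then
\begin{equation}\label{eq:margin}
\epsilon\,\rho(\abs M)\leq\kappa .
\end{equation}
If the certificate has gain $\gamma$, then also
\begin{equation}\label{eq:gain}
\hat\gamma\Bigl(\frac{\epsilon}{\kappa+2}\Bigr)\leq\gamma .
\end{equation}
In particular, $\esg\leq\epsilon_w\leq\kappa\,\esg$.
\end{theorem}

By Proposition~\ref{pr:norms}, inequality~\eqref{eq:gain} is a simulation result. Any gain bound that a certificate proves at level $\epsilon$ is proved by norm composition, on the fixed redrawing~\eqref{eq:elimination}, at level $\epsilon/(\kappa+2)$.

\begin{remark}[Small blocks]\label{re:small}
The rules of~\cite{pon} do not involve $n$. If neither the rules nor the initial bounds of an analysis depend on $n$, then a successful run for one size is a certificate for all sizes. Theorem~\ref{th:main} applies to such an analysis even when $n<3w$.
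\end{remark}

\subsection{From a Certificate to a Contraction}

The first step removes the arbitrary sets $\cB_Q$ from the problem.

\begin{theorem}\label{th:contraction}
Let $n\geq3w$. Let a hierarchy of width $w$ with $L\geq1$ copies have a certificate at level $\epsilon$ with gain $\gamma$, and let $\gamma'>\gamma$. Then there is a network
\begin{equation}
\tilde P=\begin{bmatrix}\tilde d&\tilde c^T\\ \tilde b&\Gamma\end{bmatrix}
\end{equation}
whose $L$ blocks are the copies and whose transfer matrix equals that of the hierarchy for small blocks of every size. Moreover, $\Gamma$ has width at most $w$ and
\begin{equation}\label{eq:contraction}
\left\lVert\begin{bmatrix}\tilde d/\gamma'&\tilde c^T\\ \epsilon\tilde b/\gamma'&\epsilon\Gamma\end{bmatrix}\right\rVert\leq1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:contraction}.
\end{IEEEproof}

The proof combines two known ideas: the separation argument behind lossless scalings~\cite{mt} and the gluing of Gram matrices along a tree~\cite{gjsw,lv}. The gluing is the reason why the required dimension does not grow with $L$.

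\subsection{The Color Inequality}

\begin{theorem}\label{th:color}
Let $\Gamma\in\C^{L\times L}$ have width at most $w$. For every coloring with $N$ colors and all $f,g\in\C^L$,
\begin{equation}\label{eq:color}
\sum_{k,l=1}^N\abs{g^*E_k\Gamma E_lf}\leq\kappa\,\norm\Gamma\norm f\norm g .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{ap:lemma} and~\ref{ap:color}.
\end{IEEEproof}

The bound does not depend on $L$ or on the depth of the tree, and the coloring may be unrelated to the tree. Without the width assumption, a Hadamard matrix with $L=N$ gives the factor $\sqrt N$.

The idea is as follows. A node contributes to~\eqref{eq:color} only to the extent that the choice between its children reveals the color. The total information about the color is at most $\ln N$. In the scalar case this is the familiar combination of Pinsker's inequality and the chain rule. Here several directions pass through each node, so the color probabilities become noncommuting matrices. Lemma~\ref{le:gap} supplies the required form of Pinsker's inequality.

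\subsection{Proof of Theorem~\ref{th:main}}

Replace each $\cB_Q$ by the set of values attained when the copies range independently over the ball of radius $\epsilon$. These sets are compact, so we may assume that the gain $\gamma$ is finite. The redrawing contains a copy, because $\hat\gamma$ in~\eqref{eq:test} is not constant. Take $\gamma'>\gamma$ and apply Theorem~\ref{th:contraction}.

Give the $i$th copy the color $k(i)$ of the block that it copies, and define
\begin{gather}
\hat b_i=s_{k(i)0}\,\tilde b_i,\qquad\hat c_i=s_{0k(i)}\,\tilde c_i,\\
\hat\Gamma=\sum_{k,l=1}^Ns_{kl}E_k\Gamma E_l .
\end{gather}
Expand the transfer matrix of $\tilde P$ as in~\eqref{eq:series} and substitute $tT_{k(i)}$ for the $i$th copy. By~\eqref{eq:word}, \eqref{eq:test}, and Definition~\ref{de:redrawing}, we get $\tilde d=d$ and
\begin{equation}
\hat\gamma_m=\hat c^T\hat\Gamma^{m-1}\hat b,\qquad m\geq1 .
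\end{equation}

Theorem~\ref{th:color} and~\eqref{eq:contraction} give $\norm{\hat\Gamma}\leq\kappa\norm\Gamma\leq\kappa/\epsilon$. Put $\delta=\abs d/\gamma'$. The first row and the first column in~\eqref{eq:contraction} give
\begin{equation}
\norm{\hat c}\leq\sqrt{1-\delta^2},\qquad
\norm{\hat b}\leq(\gamma'/\epsilon)\sqrt{1-\delta^2}.
\end{equation}
Therefore
\begin{equation}\label{eq:coefficients}
\hat\gamma_m\,\epsilon^m\leq\gamma'(1-\delta^2)\,\kappa^{m-1},\qquad m\geq1 .
\end{equation}
The radius of convergence of $\hat\gamma$ is thus at least $\epsilon/\kappa$, which is~\eqref{eq:margin}. Since $\sum_{m\geq1}\kappa^{m-1}(\kappa+2)^{-m}=1/2$,
\begin{equation}
\hat\gamma\Bigl(\frac\epsilon{\kappa+2}\Bigr)
\leq\gamma'\Bigl(\delta+\frac{1-\delta^2}2\Bigr)\leq\gamma' .
\end{equation}
Letting $\gamma'\to\gamma$ proves~\eqref{eq:gain}. The inequality $\epsilon_w\geq\esg$ follows from Proposition~\ref{pr:norms}.\hfill\IEEEQED

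\section{Discussion}\label{se:discussion}

\subsection{Can Theorem~\ref{th:main} Be Improved?}

For $N=w2^h$ with $h\geq1$, Proposition~\ref{pr:tree} below gives a network with
\begin{equation}\label{eq:lower}
\epsilon_w\geq\tfrac14\sqrt w\,\log_2(2N/w)\;\esg .
\end{equation}
Hence the order $\log N$ is sharp for every fixed $w$. The gap between $\sqrt w$ and $w^2$ remains open.

It is instructive to compare with the scaled small-gain test, which is not compositional. It certifies all levels below
$\epsilon_{\rm D}=1/\inf_D\norm{DMD^{-1}}$,
where $D$ is positive diagonal~\cite[Ch.~11]{zdg}. Passing through the Frobenius norm gives
\begin{equation}
\rho(\abs M)=\rho(\abs{DMD^{-1}})\leq\sqrt N\,\norm{DMD^{-1}} .
\end{equation}
So $\epsilon_{\rm D}/\epsilon_w$ never exceeds $\sqrt N$ when the margins are finite. For a Hadamard matrix $M$ and $n\geq3w$, Theorem~\ref{th:main} shows that this ratio is at least $\sqrt N/\kappa$. Keeping it bounded requires a width of order at least $N^{1/4}/\sqrt{\log N}$.

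\subsection{Matrix-Valued Wiring}

So far the nominal subsystems, loop shifts, and scalings have been scalar. Now let the entries $P_{kl}$ be arbitrary $n\times n$ matrices. Put $G=[\norm{M_{kl}}]$ and assume that the scalar network $[\norm{P_{kl}}]$ is trim.

Consider a decomposable hierarchy whose constants are arbitrary $n\times n$ matrices. Replace every constant $C$, both in it and in the network, by $C\otimes I_r$. We say that the hierarchy is a \emph{dimension-free analysis} at level $\epsilon$ if, for every $r\geq1$, it then has the same transfer matrix as the network for small $nr\times nr$ blocks and has a certificate at level $\epsilon$. This is the analogue of Remark~\ref{re:small}. Note that the replacement changes neither norms nor numerical ranges.

\begin{corollary}\label{co:matrix}
A dimension-free analysis at level $\epsilon$ exists if $\epsilon\rho(G)<1$. It exists only if $\epsilon\rho(G)\leq n\,\kappa(n,Nn^2)$.
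\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{ap:matrix}.
\end{IEEEproof}

For a fixed block size, the limit is again logarithmic in $N$.

\subsection{Derivations by Quadratic Constraints}

Definition~\ref{de:certificate} refers to a single redrawing. One may also wish to combine bounds on the same subsystem that come from different redrawings. We can cover this when the bounds are quadratic and are combined by the S-procedure.

Call a \emph{response} any analytic germ at $\Delta=0$ of a function of the blocks, where the blocks and the values are matrices of size $N+1$. A \emph{constraint of width $w$} is a pair $(p,q)$ of tuples of at most $w$ responses each. It stands for the inequality $\sum p_i^*p_i\preceq\sum q_i^*q_i$.

A \emph{derivation} at level $\epsilon$ starts from constraints $(\Delta_kX,\epsilon X)$, where $X$ is any response. It may pass from $(p',q')$ and $(p'',q'')$ to $(p,q)$ if
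\begin{equation}\label{eq:step}
\norm p^2+\norm{q'}^2+\norm{q''}^2\leq\norm q^2+\norm{p'}^2+\norm{p''}^2
\end{equation}
holds whenever the responses are replaced by complex numbers that satisfy the same linear relations. Nonnegative multipliers are absorbed by rescaling the responses.

\begin{proposition}\label{pr:quadratic}
Consider a trim network. If a derivation at level $\epsilon>0$ uses only constraints of width $w$ and ends with $(F,\gamma I)$, $\gamma>0$, then~\eqref{eq:margin} and~\eqref{eq:gain} hold.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:quadratic}.
\end{IEEEproof}

\subsection{Commuting Blocks}\label{se:commuting}

Suppose that Definition~\ref{de:redrawing} required equality only for scalar blocks. Write $F=p/q$ with polynomials $p$ and $q=\det(I-M\diag(\Delta_k))$. Let $q$ have no zeros in the closed polydisk of radius $\epsilon$. Then the Taylor series of $1/q$ converges absolutely on it. For a long enough partial sum $r$, the moduli of the terms of $1-qr$ add up to less than $1$ at $\Delta_k=\epsilon$. Norm composition therefore succeeds on
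\begin{equation}
F=\frac{pr}{1-(1-qr)},
\end{equation}
with both polynomials expanded into monomials. So a SISO network can be certified up to its true margin, and Theorem~\ref{th:main} describes a MIMO phenomenon.

\section{Examples}\label{se:examples}

\subsection{A Tree of Feedback Loops}

Take $N=2^h$ subsystems $I+\Delta_k$ with $h\geq1$. Combine them along a complete binary tree by the rule
\begin{equation}\label{eq:tree}
B=2(I+B'B'')^{-1}B'=2\bigl((B')^{-1}+B''\bigr)^{-1}.
\end{equation}
For $\epsilon<1$, all leaves lie in $\cS_\alpha$ with $\alpha=\arcsin\epsilon$, and~\eqref{eq:tree} preserves $\cS_\alpha$. This certificate uses only phase sectors, and it shows that $\epsilon_1\geq1$.

For a version of width $w$, replace each $\Delta_k$ by
$(U\otimes I)\diag(\Delta_{k1},\dots,\Delta_{kw})$,
where $U$ is the unitary Fourier matrix of order $w$. Feed the input to all $w$ channels and read the output from the first one. Each new leaf is assembled one copy at a time with width $w$. The same certificate gives $\epsilon_w\geq1$, now with $N=w2^h$.

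\begin{proposition}\label{pr:tree}
This network is trim and has $\rho(\abs M)\geq\sqrt w\,(h+1)/4$. Hence~\eqref{eq:lower} holds for every $n$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{ap:tree}.
\end{IEEEproof}

\subsection{A Lossless Network}

Let $N\geq2$ be a power of two. Let $H$ be a real orthogonal matrix of order $N/2$ with entries $\pm\sqrt{2/N}$. Connect subsystems $z_k=A_kx_k$ by
\begin{equation}\label{eq:lossless}
x=e_1u-Jz,\quad v=z_1,\quad J=\begin{bmatrix}0&H\\-H^T&0\end{bmatrix}.
\end{equation}
Writing $A_k=I+\Delta_k$ turns this system into a network.

\begin{proposition}\label{pr:lossless}
For every $\alpha<\pi/2$, system~\eqref{eq:lossless} is well-posed for all $A_k\in\cS_\alpha$. However, if $n\geq3w$ and a redrawing of width $w$ has a certificate that covers all $A_k\in\cS_\alpha$, then
\begin{equation}
\sin\alpha\leq\frac{2\kappa}{1+\sqrt{N/2}} .
\end{equation}
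\end{proposition}

\begin{IEEEproof}
For $u=0$, skew-symmetry of $J$ gives $\sum_k\real(x_k^*A_kx_k)=0$, so $x=0$. This proves the first claim.

Since $J^2=-I$, we have $M=-(I+J)^{-1}J=-(I+J)/2$. The matrix $\abs M$ is irreducible, and all its row sums equal $(1+\sqrt{N/2})/2$. The vectors $b$ and $c$ are nonzero, so the network is trim. For $\alpha>0$ the certificate has level $\sin\alpha$, and~\eqref{eq:margin} applies.
\end{IEEEproof}

Thus, for fixed $w$ and any $\alpha>0$, all these certificates fail when $N$ is large. The passivity argument succeeds because it adds $N$ inequalities at once.

\subsection{Dense Networks with Random Signs}

Let $b$ and $c$ consist of ones, and let the entries of $M$ be independent uniform signs. Then $\rho(\abs M)=N$, while $\norm M/\sqrt N\to2$ in probability~\cite{geman}. Hence all but a vanishing fraction of these networks are well-posed at level $1/(3\sqrt N)$. For $n\geq3w$, Theorem~\ref{th:main} gives $\epsilon_w\leq\kappa/N$ for every one of them. Conservatism by a factor of at least $\sqrt N/(3\kappa)$ is therefore typical in this family.

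\section{Conclusions}

Under the assumptions of Theorem~\ref{th:main}, compositional analysis of fixed width improves the network small-gain margin by at most a logarithmic factor. Phase sectors attain this order, and neither richer bounds nor larger redrawings exceed it. For large dense networks, a method must therefore leave this framework, for example by carrying constraints on many signals together.

Two questions remain: the sharp dependence on the width, and the smallest network on which $\epsilon_1$ falls below the true margin.

\appendices

\section{An Entropy Lemma}\label{ap:lemma}

Let $\eta(x)=-x\ln x$ with $\eta(0)=0$. The next lemma adds a remainder to the operator Jensen inequality for $\eta$~\cite{davis}. The device of clearing a determinant and estimating a polynomial at zero is borrowed from the proof of the matrix Carleson embedding theorem by Culiuc and Treil~\cite{ct}.

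\begin{lemma}\label{le:gap}
Let $R=\begin{bmatrix}A&B^*\\B&C\end{bmatrix}\succeq0$, where $A$ has size $a\geq1$. For $f\in\C^a$, put $\tilde f=(f,0)$ and
\begin{equation}
\Lambda=f^*\eta(A)f-\tilde f^*\eta(R)\tilde f .
\end{equation}
Then $\Lambda\geq0$ and $\norm{Bf}^2\leq a\,(2\tr A+\tr C)\,\Lambda$.
\end{lemma}

\begin{IEEEproof}
Put $\tau=2\tr A+\tr C$. If $\tau=0$, then $R=0$, so assume $\tau>0$. For $x\geq0$,
\begin{equation}
\eta(x)=\int_0^\infty\Bigl(1-\frac t{x+t}-\frac x{1+t}\Bigr)dt .
\end{equation}
The affine terms cancel in $\Lambda$, and therefore
\begin{equation}
\Lambda=\int_0^\infty t\bigl(\tilde f^*(R+tI)^{-1}\tilde f-f^*(A+tI)^{-1}f\bigr)dt .
\end{equation}
By block inversion, the bracket equals $y_t^*Z_t^{-1}y_t$, where
\begin{align}
y_t&=B(A+tI)^{-1}f,\\
Z_t&=C+tI-B(A+tI)^{-1}B^* .
\end{align}
We have $0\prec Z_t\preceq(t+\tr C)I$. The substitution $s=1/t$ gives
\begin{equation}
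\Lambda\geq\int_0^\infty\frac{\norm{B(I+sA)^{-1}f}^2}{1+s\tr C}\,ds .
\end{equation}

By Cramer's rule, $q(s)=\det(I+sA)\,B(I+sA)^{-1}f$ is a vector polynomial of degree less than $a$, and $q(0)=Bf$. Since $\det(I+sA)^2(1+s\tr C)\leq e^{\tau s}$,
\begin{equation}
\Lambda\geq\int_0^\infty\norm{q(s)}^2e^{-\tau s}ds .
\end{equation}
The Laguerre polynomials $\ell_i$ are orthonormal on $[0,\infty)$ for the weight $e^{-x}$, and $\ell_i(0)=1$. Write $q(s)=\sum_{i=0}^{a-1}q_i\ell_i(\tau s)$. The last integral equals
\begin{equation}
\frac1\tau\sum_i\norm{q_i}^2\geq\frac1{a\tau}\Bigl\lVert\sum_iq_i\Bigr\rVert^2=\frac{\norm{Bf}^2}{a\tau},
\end{equation}
which proves both claims.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:color}}\label{ap:color}

We first sum Lemma~\ref{le:gap} over a tree.

\begin{lemma}\label{le:square}
Consider a coloring with $N$ colors and a cluster tree in which each leaf has a single color. Let $\cK_Q\subseteq\C^Q$ be subspaces of codimension at most $\nu$ in $\C^Q$. At each inner node, assume $\cK_{Q'}\oplus\cK_{Q''}\subseteq\cK_Q$ and put
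\begin{equation}
\cD_Q=\cK_Q\ominus(\cK_{Q'}\oplus\cK_{Q''}).
\end{equation}
If $f$ is orthogonal to all $\cK_Q$, then
\begin{equation}
\sum_{Q\ \mathrm{inner}}\Bigl(\sum_{l=1}^N\norm{\Pi_{\cD_Q}E_lf}\Bigr)^2\leq3\nu^2\norm f^2\ln N .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\cV_Q=\C^Q\ominus\cK_Q$. Then $\dim\cV_Q\leq\nu$, the restriction $f_Q$ of $f$ to $Q$ lies in $\cV_Q$, and
\begin{equation}\label{eq:split}
\cV_{Q'}\oplus\cV_{Q''}=\cV_Q\oplus\cD_Q .
\end{equation}
Let $A^Q_l$ be the compression of $E_l$ to $\cV_Q$. These operators are positive semidefinite and add up to $I$. Define the entropy
\begin{equation}
S_Q=\sum_{l=1}^Nf_Q^*\,\eta(A_l^Q)\,f_Q .
\end{equation}
At a leaf, each $A^Q_l$ is $0$ or $I$, so $S_Q=0$. The tangent inequality $\eta(x)\leq x\ln N-x+1/N$ gives $\sum_l\eta(A_l^Q)\preceq(\ln N)I$. Hence $S_Q\leq\norm f^2\ln N$ at the root.

Fix an inner node $Q$. Since $E_l$ is diagonal, its compression to the space~\eqref{eq:split} is $R_l=A_l^{Q'}\oplus A_l^{Q''}$. With respect to the right-hand side of~\eqref{eq:split},
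\begin{equation}
R_l=\begin{bmatrix}A_l^Q&B_l^*\\B_l&C_l\end{bmatrix},\qquad B_lf_Q=\Pi_{\cD_Q}E_lf .
\end{equation}
Let $\Lambda_l$ be the quantity of Lemma~\ref{le:gap} for $R_l$ and $f_Q$. (If $\cV_Q=\{0\}$, then $f_Q=0$ and we put $\Lambda_l=0$.) Since $f_Q=f_{Q'}+f_{Q''}$,
\begin{equation}
\sum_l\Lambda_l=S_Q-S_{Q'}-S_{Q''}.
\end{equation}
By~\eqref{eq:split}, the numbers $\tau_l=2\tr A_l^Q+\tr C_l$ satisfy
\begin{equation}
\sum_l\tau_l=\dim\cV_Q+\dim\cV_{Q'}+\dim\cV_{Q''}\leq3\nu .
\end{equation}
Lemma~\ref{le:gap} and the Cauchy--Schwarz inequality yield
\begin{align}
\Bigl(\sum_l\norm{B_lf_Q}\Bigr)^2&\leq\nu\Bigl(\sum_l\sqrt{\tau_l\Lambda_l}\Bigr)^2\notag\\
&\leq3\nu^2(S_Q-S_{Q'}-S_{Q''}).
\end{align}
The sum over the inner nodes telescopes.
\end{IEEEproof}

\emph{Reduction to a unitary matrix.} By homogeneity and continuity, it suffices to bound the left-hand side of~\eqref{eq:color} by $\kappa\norm f\norm g$ when $\norm\Gamma<1$. Double every index, giving both halves the original color, and put
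\begin{equation}
Y=\begin{bmatrix}0&\Gamma\\\Gamma^*&0\end{bmatrix}.
\end{equation}
The doubled cluster tree has two-element leaves of a single color, and $\rank Y[Q^c,Q]\leq2w$ at each node. The sum for $\Gamma$, $f$, $g$ equals the sum for $Y$, $(0,f)$, $(g,0)$.

As in the usual proof of the Russo--Dye theorem, consider
\begin{equation}
U_z=(Y+zI)(I+zY)^{-1}.
\end{equation}
This function is analytic near the closed unit disk, so its mean over $\abs z=1$ is $U_0=Y$. For $\abs z=1$ it is unitary, because $Y$ is Hermitian, and
\begin{equation}
U_z=\bar zI+(z-\bar z)(I+zY)^{-1}.
\end{equation}
By Lemma~\ref{le:rank}, $\rank U_z[Q^c,Q]\leq2w$. The left-hand side of~\eqref{eq:color} is convex in the matrix. It therefore remains to treat a unitary $U$ with $\rank U[Q^c,Q]\leq2w$ on the doubled tree, and arbitrary vectors $f$ and $g$.

\emph{The unitary case.} Define
\begin{equation}
\cK_Q=\{x\in\C^Q\colon Ux\in\C^Q,\ x\perp f,\ Ux\perp g\}.
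\end{equation}
These spaces and the vector $f$ satisfy the assumptions of Lemma~\ref{le:square} with $\nu=2w+2$. So do the spaces $U\cK_Q\subseteq\C^Q$ and the vector $g$, with $U\cD_Q$ in place of $\cD_Q$.

At the root, $\cK_Q$ is the orthogonal complement of $\cV=\operatorname{span}\{f,U^*g\}$. Hence the whole space is the orthogonal sum of $\cV$, the spaces $\cD_Q$ of the inner nodes, and the spaces $\cK_Q$ of the leaves. Let $\cX$ run over these summands. Since $U\Pi_\cX=\Pi_{U\cX}U\Pi_\cX$,
\begin{multline}\label{eq:product}
\sum_{k,l}\abs{g^*E_kUE_lf}\\
\leq\sum_\cX\Bigl(\sum_k\norm{\Pi_{U\cX}E_kg}\Bigr)\Bigl(\sum_l\norm{\Pi_\cX E_lf}\Bigr).
\end{multline}
On a leaf, $E_lf$ equals $f$ or $0$, so $\Pi_{\cK_Q}E_lf=0$. For $\cX=\cV$,
\begin{equation}
\sum_l\norm{\Pi_\cV E_lf}\leq\sum_l\sqrt{\tr(\Pi_\cV E_l)}\,\norm{E_lf}\leq\sqrt2\,\norm f .
\end{equation}
Together with Lemma~\ref{le:square}, this gives
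\begin{equation}
\sum_\cX\Bigl(\sum_l\norm{\Pi_\cX E_lf}\Bigr)^2\leq(2+3\nu^2\ln N)\norm f^2=\kappa\norm f^2 .
\end{equation}
The same estimate holds for $g$ and the spaces $U\cX$. Applying the Cauchy--Schwarz inequality to~\eqref{eq:product} completes the proof.

\section{Proof of Theorem~\ref{th:contraction}}\label{ap:contraction}

By induction up the tree, the certificate implies the following.
\begin{itemize}
\item[($*$)] If each of the $L$ copies is given its own matrix of norm at most $\epsilon$, then the hierarchy is well-posed and its transfer matrix has norm at most $\gamma$.
\end{itemize}
We use nothing else about the certificate.

\emph{The realization.} Denote the input and output of the root by $u$ and $v$, and the input of the $i$th copy by $x_i$. Set the output of that copy equal to a free source $y_i$. Collect all signals $u_Q$ and $v_Q$ into a tuple $z$. Each signal has exactly one defining equation, so
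\begin{equation}
z=Wz+(\text{sources }u,y_1,\dots,y_L)
\end{equation}
with a scalar matrix $W$. By ($*$) with all copies zero, $I-W$ is invertible. The map from $(u,y)$ to $(v,x)$ is a submatrix $\tilde P$ of $(I-W)^{-1}$. Restoring the copies shows that $\tilde P$ and the hierarchy have the same transfer matrix for small blocks of every size.

Fix an inner node $Q$. Call $v_Q$ and all signals of the proper descendants of $Q$ \emph{inside}, and the remaining signals \emph{outside}. The only outside signals in the inside equations are $u_Q$. The only inside signals in the outside equations are $v_Q$. Thus both off-diagonal blocks of $I-W$ have rank at most $w$. By Lemma~\ref{le:rank}, the same holds for $(I-W)^{-1}$, and hence for the blocks of $\Gamma$ between the copies below $Q$ and the other copies. For a single copy this bound is trivial. After empty and repeated sets are dropped, the sets of copies below the nodes form a cluster tree. So $\Gamma$ has width at most $w$.

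\emph{Reduction of dimension.} The equations above make sense for signals in any finite-dimensional Hilbert space. We claim that every such solution can be replaced by a solution in $\C^n$ in which each signal has the same norm.

For an inner node, let $\cE_Q$ be the span of the signals in $u_Q$, $v_{Q'}$, and $v_{Q''}$. By~\eqref{eq:wiring}, it contains all signals of $Q$, $Q'$, and $Q''$. For a leaf, let $\cE_Q$ be the span of its own signals. In both cases $\dim\cE_Q\leq3w\leq n$. Choose linear isometries $\iota_Q\colon\cE_Q\to\C^n$ from the root downward. At each child, restrict the isometry of the parent to the span of the input and output signals of the child, and extend it to an isometry on the whole space $\cE$ of the child. Replace the signals of each node $Q$ by their images under $\iota_Q$. All signals in any one equation are moved by the same isometry, which proves the claim.

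\emph{Separation.} Let $u,y_1,\dots,y_L\in\C^{L+1}$ satisfy $\norm u^2+\sum_i\norm{y_i}^2=1$, and put
\begin{equation}
q_0=\norm v^2-\gamma'^2\norm u^2,\qquad q_i=\epsilon^2\norm{x_i}^2-\norm{y_i}^2 .
\end{equation}
The vector $q\in\mathbb R^{L+1}$ depends linearly on the Gram matrix of the sources. That matrix ranges over all positive semidefinite matrices of trace one. Hence the vectors $q$ form a compact convex set.

Suppose that some $q$ has no negative entry. Move the corresponding solution to $\C^n$. Give the $i$th copy the matrix $y_ix_i^*/\norm{x_i}^2$, or the zero matrix if $x_i=0$. Since $q_i\geq0$, this matrix has norm at most $\epsilon$ and maps $x_i$ to $y_i$. If $u=0$, then ($*$) forces all signals to vanish, contrary to the normalization. If $u\neq0$, then $\norm v\geq\gamma'\norm u$ contradicts ($*$).

So the set is disjoint from the nonnegative orthant. By strict separation, there is $\lambda\geq0$ with $\lambda^Tq<0$ on the whole set. By compactness we may make all $\lambda_i$ positive, and then normalize $\lambda_0=1$. Rescale $x_i$ and $y_i$ by $\sqrt{\lambda_i}$. This changes neither the transfer matrix of $\tilde P$ nor the width of $\Gamma$. For scalar signals we now have
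\begin{equation}
\abs v^2+\epsilon^2\norm x^2\leq\gamma'^2\abs u^2+\norm y^2,
\end{equation}
which is~\eqref{eq:contraction}.

\section{Proof of Corollary~\ref{co:matrix}}\label{ap:matrix}

For the first claim, apply norm composition to~\eqref{eq:elimination} with $F^0_{kl}=P_{kl}$. The bounds are those of the scalar network $[\norm{P_{kl}}]$, and they do not depend on $r$.

For the second claim, view a signal in $\C^{nr}$ as $n$ signals in $\C^r$. View $\Delta_k$ as an $n\times n$ array of new blocks of size $r$. If the new blocks have norm at most $\epsilon/n$, then $\norm{\Delta_k}\leq\epsilon$. The array can be assembled one entry at a time by a loop-free hierarchy of width $n$. Select one of the $n$ input channels and one of the $n$ output channels. We obtain a network of $Nn^2$ blocks with scalar wiring, and a redrawing of width $n$. For $r=3n$ it has a certificate at level $\epsilon/n$.

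Estimate~\eqref{eq:coefficients} does not require trimness (it is trivial if there are no copies). So the $m$th comparison coefficient of this network is $O\bigl((n\kappa/\epsilon)^m\bigr)$ with $\kappa=\kappa(n,Nn^2)$. Let $\Sigma(C)\geq\norm C$ be the sum of the moduli of the entries of $C$. Summed over the $n^2$ choices of channels, the $m$th coefficients equal
\begin{equation}
\sum_{k_1,\dots,k_m}\Sigma(c_{k_m})\Sigma(M_{k_mk_{m-1}})\cdots\Sigma(M_{k_2k_1})\Sigma(b_{k_1}).
\end{equation}
This dominates the $m$th coefficient of the trim network $[\norm{P_{kl}}]$, whose series has radius of convergence $1/\rho(G)$. Hence $\rho(G)\leq n\kappa/\epsilon$.

\section{Proof of Proposition~\ref{pr:quadratic}}\label{ap:quadratic}

Unfold the derivation into a tree. We may assume that it has at least one step, since the zero constraint can always be added. By~\eqref{eq:step}, the map $(q,p',p'')\mapsto(p,q',q'')$ is a well-defined linear contraction on the subspace of admissible scalar values. Extend it by zero on the orthogonal complement to a contraction $W_Q$. The responses then satisfy~\eqref{eq:wiring} with $u_Q=q$ and $v_Q=p$.

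Let the leaves be $(\Delta_{k(i)}X_i,\epsilon X_i)$, and put
\begin{equation}
z_{\rm in}=\bigl(\gamma I,(\Delta_{k(i)}X_i)_i\bigr),\qquad z_{\rm out}=\bigl(F,(\epsilon X_i)_i\bigr).
\end{equation}
Let $z_0$ collect the responses of the remaining nodes. Together, the equations read $(z_{\rm out},z_0)=W(z_{\rm in},z_0)$ with $\norm W\leq1$.

Replace $W$ by $\theta W$ with $0<\theta<1$. The new equations are uniquely solvable and define a contraction $P_\theta$ from the inputs to the outputs. As in Appendix~\ref{ap:contraction}, its leaf-to-leaf block has width at most $w$, on a tree that does not depend on $\theta$.

Evaluate the responses at small blocks. Let $e=(e_{\rm out},e_0)$ be the difference between $z=(z_{\rm out},z_0)$ and the solution of the new equations with the same $z_{\rm in}$. Then $e=(1-\theta)z+\theta W(0,e_0)$. In the Frobenius norm, convexity gives
\begin{equation}
\norm{e_{\rm out}}_{\rm F}^2+\norm{e_0}_{\rm F}^2\leq(1-\theta)\norm z_{\rm F}^2+\theta\norm{e_0}_{\rm F}^2,
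\end{equation}
so $e_{\rm out}\to0$ as $\theta\to1$. Any limit point $P_1$ of $P_\theta$ therefore satisfies $z_{\rm out}=P_1z_{\rm in}$, and it retains the norm and rank bounds. Write $P_1$ as the matrix in~\eqref{eq:contraction} with $\gamma'=\gamma$. The resulting network $\tilde P$ has the transfer matrix $F$ for small blocks of size $N+1$. The rest of the proof of Theorem~\ref{th:main} applies unchanged.

\section{Proof of Proposition~\ref{pr:tree}}\label{ap:tree}

First let $w=1$. The equations of an inner node are
\begin{equation}
u_{Q'}=2u_Q-v_{Q''},\qquad v_Q=u_{Q''}=v_{Q'}.
\end{equation}
Define signs by $\sigma=1$ at the root, $\sigma_{Q'}=\sigma_Q$, and $\sigma_{Q''}=-\sigma_Q$. In the variables $p_Q=v_Q+u_Q$ and $r_Q=\sigma_Q(v_Q-u_Q)$, the equations become
\begin{equation}\label{eq:waves}
r_Q=\tfrac12(r_{Q'}+r_{Q''}),\quad p_R=p_Q-\sigma_Q(r_R-r_Q)
\end{equation}
for $R\in\{Q',Q''\}$. At the root, $p=r+2u$. At the $k$th leaf, $r_k=\sigma_ky_k$ and $x_k=(p_k-y_k)/2$. It follows that $b_k=1$ and $c_k=\sigma_k/N$, so the network is trim.

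Let $k\neq l$, and let $Q_0,\dots,Q_t$ be their common ancestors, starting from the root. Take scalar signals with $u=0$, $r_l=1$, and $r=0$ at all other leaves. Along the path to $k$, we have $r_{Q_i}=2^i/N$ for $i\leq t$ and $r=0$ afterwards. Summing~\eqref{eq:waves} along this path gives
\begin{equation}\label{eq:kernel}
2N\abs{M_{kl}}=\Bigl\lvert1-\sum_{i<t}2^i\sigma_{Q_i}+2^t\sigma_{Q_t}\Bigr\rvert .
\end{equation}
In particular, $\abs M$ is symmetric.

For $t=0$, the right-hand side of~\eqref{eq:kernel} is $2$. For $t\geq1$, passing from $Q_t$ to its sibling changes only the sign of the last term. By the triangle inequality, the mean over the nodes of depth $t$ is therefore at least $2^t$. There are $N^22^{-t-1}$ ordered pairs $(k,l)$ with a given $t$, spread evenly over these nodes. The Rayleigh quotient of the all-ones vector gives
\begin{equation}
\rho(\abs M)\geq\frac1N\sum_{k\neq l}\abs{M_{kl}}\geq\frac12+\frac{h-1}4=\frac{h+1}4 .
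\end{equation}

For general $w$, the matrix $M$ is replaced by $M\otimes U$, and all entries of $b$ and $c$ remain nonzero. The claim follows from $\rho(\abs U)=\sqrt w$.

\begin{thebibliography}{99}

\bibitem{pon} A. Ponomarev, ``Compositional small-gain and small-phase stability analysis,'' arXiv:2606.14745, 2026.

\bibitem{cyclic} C. Chen, W. Chen, D. Zhao, J. Chen, and L. Qiu, ``A cyclic small phase theorem,'' \emph{IEEE Trans. Autom. Control}, vol.~71, no.~3, pp.~1676--1691, 2026.

\bibitem{ryu} E. K. Ryu, R. Hannah, and W. Yin, ``Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol.~194, pp.~569--619, 2022.

\bibitem{cactus} X. Yang, W. Chen, and L. Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.

\bibitem{phantom} D. Zhang, X. Yang, A. Ringh, and L. Qiu, ``The phantom of Davis--Wielandt shell: a unified perspective for graphical stability analysis of MIMO LTI systems,'' arXiv:2507.19918, 2025.

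\bibitem{vid} M. Vidyasagar, \emph{Input-Output Analysis of Large-Scale Interconnected Systems}. Springer, 1981.

\bibitem{drw} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~6, pp.~4089--4118, 2010.

\bibitem{peng} X. Peng and F. Liu, ``Information-induced conservatism frontier of distributed stability certificates,'' arXiv:2610.29757, 2026.

\bibitem{knese} G. Knese, ``Three radii associated to Schur functions on the polydisk,'' arXiv:2410.21693, 2024.

\bibitem{srs} A. Schild, S. Rao, and N. Srivastava, ``Localization of electrical flows,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2018.

\bibitem{gns} O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026.

\bibitem{hss} S. Chandrasekaran, M. Gu, and T. Pals, ``A fast ULV decomposition solver for hierarchically semiseparable representations,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, no.~3, pp.~603--622, 2006.

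\bibitem{zdg} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{my} R. McNaughton and H. Yamada, ``Regular expressions and state graphs for automata,'' \emph{IRE Trans. Electron. Comput.}, vol.~EC-9, no.~1, pp.~39--47, 1960.

\bibitem{fm} M. Fiedler and T. L. Markham, ``Completing a matrix when certain entries of its inverse are specified,'' \emph{Linear Algebra Appl.}, vol.~74, pp.~225--237, 1986.

\bibitem{mt} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, vol.~3, no.~3, pp.~301--319, 1993.

\bibitem{gjsw} R. Grone, C. R. Johnson, E. M. S\'a, and H. Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~58, pp.~109--124, 1984.

\bibitem{lv} M. Laurent and A. Varvitsiotis, ``A new graph parameter related to bounded rank positive semidefinite matrix completions,'' \emph{Math. Program.}, vol.~145, pp.~291--325, 2014.

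\bibitem{geman} S. Geman, ``A limit theorem for the norm of random matrices,'' \emph{Ann. Probab.}, vol.~8, no.~2, pp.~252--261, 1980.

\bibitem{davis} C. Davis, ``A Schwarz inequality for convex operator functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~8, pp.~42--44, 1957.

\bibitem{ct} A. Culiuc and S. Treil, ``The Carleson embedding theorem with matrix weights,'' arXiv:1508.01716, 2015.

\end{thebibliography}

\end{document}
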